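# Causal Inference under Strong Interference: A Sharp Threshold for Common Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when causal effects can be learned from one trajectory of a network whose outcomes interfere strongly. We work in the sequential Ising model with low-rank latent confounding of Paschalidis, Daskalakis and Shah, whose guarantee requires the interference strength $\xi$ and the temporal persistence $\eta$ to satisfy $|\xi|+|\eta|<1$. For cooperative interference, we show that the confounder itself can replace this condition. Suppose it contains an unobserved random shock, common to all units, with a bounded density and a support of diameter $R$. If $R>2\eta$, causal effects can be estimated at a polynomial rate for every $\xi$, with an exponent independent of $\xi$. Gaussian shocks of any variance also suffice. With strong factors, each unit's counterfactual mean is recovered on sparse networks at the rate previously known for the population average under weak interference. If $R<2\eta$, there are bounded-degree networks on which the parameters are learnable, yet no method can distinguish an intervention that does almost nothing from one that reverses almost every outcome. When interactions have both signs, no bounded shock suffices.

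## 1 Introduction

Interference matters most when it is strong, because a modest intervention can then move a whole population. Guarantees for causal inference under outcome interference have mostly excluded this regime. They assume that influence decays quickly along the network, so that errors in the fitted model stay small in its counterfactuals.

As a motivating example, consider vaccination across neighboring counties. Illness in one county raises the risk next door, and illness this week raises the risk next week. If these effects are large, the region can remain for a long time at either high or low incidence. A slightly wrong model may predict the wrong one. The region is also exposed to unrecorded events, such as cold weather, that raise or lower the risk everywhere at once. These events are usually treated as a nuisance.

Paschalidis, Daskalakis and Shah [1] introduced a model with network interference, temporal dependence and latent confounding. They proved that causal effects can be estimated from a single trajectory when $|\xi|+|\eta|<1$. They name strong interference as a limitation of their theory, and on COVID-19 data, with nonnegative edge weights, they report $\hat\xi=1.11$. The obstacle is real: causal effects can be impossible to estimate even when every period satisfies Dobrushin's uniqueness condition (Proposition 1).

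**Contributions.** We show that common shocks remove this obstacle for cooperative interference, and we determine how large they must be. Causal effects are estimable at every interference strength if the range of the shock exceeds $2\eta$. This fails for every shock law of smaller range (Corollary 1).

The positive result rests on a stability theorem whose constants do not depend on the network, the interference strength or the horizon (Theorem 2). Its proof integrates over one scalar shock per period and uses no spatial decay of correlations. The estimand is that of [1], the effect at the *realized* confounder. Shocks are never observed and may influence treatment arbitrarily.

The negative result constructs a network in which an intervention copies the state of a bounded set of units onto the whole population. The observed data carry almost no information about that state (Theorem 4).

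### 1.1 Related Works

**Causal Inference under Outcome Interference.** Markov random field models of outcomes were developed in [2]. Bhattacharya and Sen [3] treat a single period with observed confounders. Their parameter estimates are consistent at all temperatures, and their causal estimates at high temperature. Nar et al. [4] use a dynamic Ising model for policy learning. The closest work is [1], from which we take the model, the estimand, the identification condition and the pseudo-likelihood estimator.

**Ising Models and Latent Factors.** Single-sample parameter estimation beyond high temperature goes back to Chatterjee [5]; see also [6]. Our concentration lemma follows his method [7]. Strong factors are a standard assumption in nonlinear panels [8], and refitting rows and columns to obtain entrywise accuracy appears in [9]. Risteski and Vuong [10] show that sampling from an Ising model can be computationally harder than learning it. Our lower bounds are information-theoretic.

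**Regularization by Noise.** Noise is known to make monotone systems forget their initial state [11, 12, 13] and to select equilibria in coordination games [14]. Lemma 5 adapts the splitting argument of Dubins and Freedman [11]. Lemma 6 is analogous to Wegner's estimate for random operators [15]. Aizenman and Wehr [16] showed that independent random fields round first-order transitions in two dimensions. To our knowledge, these ideas have not previously been used to obtain a threshold for causal estimation.

## 2 Setup

There are $N\ge2$ units and $T\ge2$ periods. Outcomes $x_i^{(t)}$ and treatments $z_i^{(t)}$ take values in $\{-1,1\}$. The initial state $x^{(0)}$ is fixed and known. We observe one outcome matrix $X$ and one treatment matrix $Z$.

**Model.** Following [1], outcomes form a Markov chain with transitions
$$
p_\theta(x^{(t)}\mid z^{(t)},x^{(t-1)})\propto\exp\Big(\xi\sum_{i<j}\gamma_{ij}x_i^{(t)}x_j^{(t)}+\sum_i\big(\alpha_i^{(t)}+\beta z_i^{(t)}+\eta x_i^{(t-1)}\big)x_i^{(t)}\Big). \tag{1}
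$$
The known matrix $\Gamma=[\gamma_{ij}]$ is symmetric, has zero diagonal, and has largest absolute row sum one. The parameter is $\theta=(A,\beta,\xi,\eta)$, where $A=[\alpha_i^{(t)}]$ is the latent confounder, and $\theta^*$ is its true value. Set
$$
d(\theta,\theta')^2=\frac{\|A-A'\|_F^2}{NT}+(\beta-\beta')^2+(\xi-\xi')^2+(\eta-\eta')^2,
$$
and let $d_\infty(\theta,\theta')$ be the largest absolute difference in any coordinate. Write $\bar\gamma=\|\Gamma\|_F^2/N\le1$. It is of constant order for bounded-degree networks with comparable weights and no isolated units.

**Causal Estimands.** For a nonrandom intervention $z\in\{-1,1\}^{N\times T}$, let $m_i^{(t)}(\theta,z)=\mathbb E_\theta[x_i^{(t)}\mid\mathrm{do}(z)]$. The generalized treatment effect is
$$
\mathrm{GTE}_\theta(z_1,z_0)=\frac1{NT}\sum_{i,t}\big(m_i^{(t)}(\theta,z_1)-m_i^{(t)}(\theta,z_0)\big).
$$
We control the stronger loss
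$$
\mathcal L_z(\theta)=\frac1{NT}\sum_{i,t}\big|m_i^{(t)}(\theta,z)-m_i^{(t)}(\theta^*,z)\big|,
$$
which satisfies $|\mathrm{GTE}_\theta-\mathrm{GTE}_{\theta^*}|\le\mathcal L_{z_1}(\theta)+\mathcal L_{z_0}(\theta)$.

**Conditions for Identification, Estimation.** The first two assumptions are those of [1] without Dobrushin's condition.

**Assumption 1.** For some $B\ge1$, $\theta^*$ lies in the set $\Theta$ of parameters with $\operatorname{rank}A\le k$ and all coordinates in $[-B,B]$.

**Assumption 2.** For some $\varkappa>0$ and all $\theta\in\Theta$,
$$
\|A-A^*+(\beta-\beta^*)Z\|_F^2\ge\varkappa\big(\|A-A^*\|_F^2+NT(\beta-\beta^*)^2\big).
$$

**Assumption 3 (Cooperation).** We have $\xi^*\gamma_{ij}\ge0$ for all $i,j$, and $\eta^*\ge0$.

These assumptions alone do not make causal effects estimable.

**Proposition 1.** *Let $0<\xi<1$ and $\xi(1+\tanh\eta)>1$. There are $B,c>0$ such that, for infinitely many $N=T$, some network with $\bar\gamma\ge1/2$ and some design admit two parameters with the following properties. Both have $(\xi^*,\eta^*)=(\xi,\eta)$ and satisfy Assumptions 1–3 with $k=2$ and $\varkappa=1/2$. Every estimator of $\mathrm{GTE}(\mathbf 1,-\mathbf 1)$ has expected absolute error at least $c$ under one of them.*

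The proof is in Appendix D. The pair $(\xi,\eta)=(0.8,0.3)$, which [1] simulates on other networks, meets the hypothesis. We therefore add a condition on the confounder.

**Assumption 4 (Common shock).** The columns of $A^*$ are
$$
\alpha^{*(t)}=\bar\alpha^{(t)}+v_tw, \tag{2}
$$
where $\bar\alpha^{(1)},\dots,\bar\alpha^{(T)},w$ are nonrandom, span a subspace $\mathcal U$ of dimension at most $k$, and $w_i\ge1$ for all $i$. There are $D<\infty$ and $q\in(0,1)$ such that, given the other shocks, each $v_t$ has density at most $D$ and assigns probability at most $q$ to every interval of length $2\eta^*$.

The vectors in (2) and the law of the shocks are unknown, and the shocks may be serially dependent. The scalar parameters are nonrandom. The design $Z$ may depend on $A^*$ in any way, and (1) holds conditionally on $(A^*,Z)$.

## 3 Main Results: Learning Algorithm, Guarantees, Threshold

Define
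$$
\varepsilon=\bar\gamma^{-2}\sqrt{\frac{(N+T)\log(NT)}{NT}},\qquad\Lambda=\max\{1,2D\eta^*\},\qquad s=\frac{\log(1/q)}{\log(\Lambda/q)}\in(0,1],
$$
and assume $\varepsilon\le1/2$. In Theorems 1–3, the positive constants $C_0,c$ depend only on $D,q,\eta^*$. The letter $C$ denotes a quantity bounded by $\exp(O(B))$, whose implied constant may also depend on $k$, $\varkappa$ and the factor strength $\lambda\in(0,1]$ in parts (c).

**Pseudo-Likelihood and Refitting.** Let $X_-$ be the matrix of lagged outcomes, and put
$$
G(\theta)=A+\beta Z+\xi\Gamma X+\eta X_-,\qquad\psi(x,g)=\log(2\cosh g)-xg.
$$
The estimator $\hat\theta$ of [1] minimizes $\sum_{i,t}\psi(X_{it},G(\theta)_{it})$ over $\Theta$. Let $\hat O=G(\hat\theta)-\hat A$. The *row refit* of a pilot matrix $P$ with radius $\varrho$ replaces each row $i$ by
$$
\arg\min\Big\{\sum_t\psi(X_{it},y_t+\hat O_{it}):\ y=P^\top b,\ \|b\|_2\le\varrho/\sqrt N\Big\}.
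$$
This is a convex program. The *column refit* exchanges the roles of units and periods. We use two refitted estimators, both of which keep the scalar estimates of $\hat\theta$:

- $\hat\theta_1$ uses the row refit of $\hat A$ with radius $\varepsilon^{-1/8}$, clipped to $[-B,B]$.
- $\hat\theta_2$ uses the column refit of $\hat A$ followed by the row refit of the result, both with radius $B/\lambda$.

Call $\theta$ *$\tau$-close off $S$* if $S\subset[N]$ has at most $\tau N$ elements, the scalar errors are at most $\tau$, all latent errors are at most $2B$, and the latent errors are at most $\tau$ outside the rows in $S$ and some set of at most $\tau T$ columns.

**Theorem 1 (Parameter recovery).** *Fix $(A^*,Z)$ satisfying Assumptions 1 and 2, with the columns of $A^*$ in a subspace $\mathcal U$ of dimension at most $k$. With probability at least $1-1/(NT)$:*

*(a) $d(\hat\theta,\theta^*)\le C\varepsilon$.*

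*(b) $\hat\theta_1$ is $C\varepsilon^{1/4}$-close off a set $S$ determined by $\mathcal U$ and $\varepsilon$.*

*(c) If the $k$th singular value satisfies $\sigma_k(A^*)\ge\lambda\sqrt{NT}$, then $d_\infty(\hat\theta_2,\theta^*)\le C\varepsilon$.*

The proof is in Appendix A.

**Estimating the Causal Estimand.** Estimation errors depend on the shocks. We therefore need perturbation bounds with the supremum inside the expectation.

**Theorem 2 (Stability at every temperature).** *Under Assumptions 3 and 4, for every intervention $z$ and every $\tau\in(0,1/2]$:*

*(a) $\displaystyle\mathbb E\sup_{d(\theta,\theta^*)\le\tau}\mathcal L_z(\theta)\le C_0\exp\big(-c\sqrt{\log(1/\tau)}\big)$.*

*(b) For nonrandom $S$, $\displaystyle\ \mathbb E\sup_{\theta\ \tau\text{-close off }S}\mathcal L_z(\theta)\le C_0B\,\tau^s\log(1/\tau)$.*

*(c) For all $i,t$, $\displaystyle\ \mathbb E\sup_{d_\infty(\theta,\theta^*)\le\tau}\big|m_i^{(t)}(\theta,z)-m_i^{(t)}(\theta^*,z)\big|\le\frac{16D\tau}{1-q}$.*

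The proof is in Appendix B. None of these bounds involves $\xi^*$, $\Gamma$, $N$ or $T$, and $\theta$ need not be cooperative.

**Theorem 3 (Causal estimation).** *Let Assumptions 3 and 4 hold, and let Assumptions 1 and 2 hold on an event, determined by $(A^*,Z)$, of probability at least $1-\delta$. For every intervention $z$:*

*(a) $\mathbb E\,\mathcal L_z(\hat\theta)\le C\exp\big(-c\sqrt{\log(1/\varepsilon)}\big)+2\delta$.*

*(b) $\mathbb E\,\mathcal L_z(\hat\theta_1)\le C\varepsilon^{s/4}\log(1/\varepsilon)+2\delta$.*

*(c) If also $\sigma_k(A^*)\ge\lambda\sqrt{NT}$ on that event, then for all $i,t$,*
$$
\mathbb E\big|m_i^{(t)}(\hat\theta_2,z)-m_i^{(t)}(\theta^*,z)\big|\le C\varepsilon+2\delta.
$$

*Proof.* Outside an event of probability at most $\delta+1/(NT)$, Theorem 1 bounds each error by the matching supremum in Theorem 2, with $\tau=C\varepsilon$ or $\tau=C\varepsilon^{1/4}$. The set $S$ is nonrandom because $\mathcal U$ is. All errors are at most 2, which handles both the exceptional event and the case $\tau>1/2$. ∎

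Part (a) shows that the estimator of [1] remains consistent without modification. When $\bar\gamma$ is of constant order, part (c) gives each unit and period the rate that [1, Corollary 2] gives the population average, with $\log(NT)$ in place of $\log T$. Replacing $x^{(t)}$ by $(-1)^tx^{(t)}$ extends Theorems 2 and 3 to negative $\eta^*$, with $|\eta^*|$ throughout.

Independent Gaussian shocks of any fixed positive variance meet the requirements of Assumption 4. If the entries of $\bar\alpha^{(t)}$ and $w$ are bounded, we may take $B=O(\sqrt{\log NT})$, so that $C=(NT)^{o(1)}$. For fixed $k,\varkappa,\bar\gamma$ and $\log N\asymp\log T$, the error in (b) is then polynomially small for every $\xi^*$ and $\eta^*$.

**The Threshold.** Neither the size of the shocks nor cooperation can be dispensed with.

**Theorem 4 (Impossibility).** *Let $\eta>0$, and let the shocks be i.i.d. with a law $\nu$ whose support has diameter $R<\infty$.*

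*(a) Suppose $R<2\eta$, and let $\epsilon>0$. There is $B$ such that, for infinitely many $N=T$, one can choose a network of maximum degree 10 with $\bar\gamma\ge1/13$, a design, interventions $z_0,z_1$, and two models of the form (2) with the following properties.*

- *Both have $w=\mathbf 1$ and $\eta^*=\eta$, and satisfy Assumptions 1–3 with $k=2$ and $\varkappa=1/2$.*
- *They differ only in a bounded number of entries of $\bar\alpha^{(1)}$.*
- *Every estimator of $\mathrm{GTE}(z_1,z_0)$, even one that observes the shocks, has expected absolute error at least $1-\epsilon$ in one of them.*

*(b) If edge weights of both signs are allowed, the same holds for every finite $R$, with $k=3$ and with $1-\epsilon$ replaced by a positive constant depending on $R$ and $\eta$.*

The proof is in Appendix C. In these examples $d(\hat\theta,\theta^*)\to0$ in probability, by Theorem 1. Combining Theorems 3 and 4 gives our main conclusion.

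**Corollary 1 (Sharp threshold).** *Let $\nu$ have a bounded density and a support of diameter $R<\infty$. Consider models of the form (2) with $w=\mathbf 1$, i.i.d. shocks of law $\nu$ and $\eta^*=\eta$, which satisfy Assumptions 1–3 almost surely and have $\bar\gamma\ge\gamma_0>0$. Let $N,T\to\infty$ with $\log N\asymp\log T$.*

- *If $R>2\eta$, there is $c(\nu,\eta)>0$ such that, for all $k,B,\varkappa,\gamma_0$, every GTE can be estimated with expected error $O(\min\{N,T\}^{-c})$, uniformly over these models.*
- *If $R<2\eta$, then for some $k,B,\varkappa,\gamma_0$ no estimator of the GTE is uniformly consistent.*

*Proof.* If $R>2\eta$, every interval of length $2\eta$ misses a fixed neighborhood of one of the two endpoints of the support. Hence Assumption 4 holds with some $q<1$, and Theorem 3(b) applies. The second claim is Theorem 4(a). ∎

## 4 Limitations

Our guarantees are statistical. The pseudo-likelihood is optimized over a nonconvex set, as in [1], and simulating ferromagnetic models with fields of both signs is #BIS-hard in the worst case [17]. The bounds hold in expectation over the shocks, for interventions that do not depend on them.

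The threshold concerns all interference strengths at once. For a given $\xi^*$, smaller shocks may suffice. We do not settle the case $R=2\eta$, and we do not claim that the exponent $s/4$ is optimal. On dense networks, our dependence on $\bar\gamma$ is worse than that of [1].

## 5 Conclusion

Under cooperative interference, causal effects can be learned from one trajectory without assuming that interactions are weak. It is enough that common shocks vary by more than $2\eta$, the largest change that a unit's previous outcome can make to its field. Below that level, accurate parameter estimates can leave the causal effect undetermined.

## References

[1] P. Paschalidis, C. Daskalakis, D. Shah. Causal inference for sequential settings under interference and latent confounding. arXiv:2607.14940, 2026.

[2] E. Tchetgen Tchetgen, I. Fulcher, I. Shpitser. Auto-g-computation of causal effects on a network. *JASA*, 2021.

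[3] S. Bhattacharya, S. Sen. Causal effect estimation under network interference with mean-field methods. arXiv:2407.19613, 2024.

[4] B. Nar, J. Li, V. Ročková, P. Toulis. Dynamic treatment on networks. arXiv:2605.06564, 2026.

[5] S. Chatterjee. Estimation in spin glasses: a first step. *Ann. Statist.*, 2007.

[6] Y. Dagan, C. Daskalakis, N. Dikkala, A. V. Kandiros. Learning Ising models from one or multiple samples. *STOC*, 2021.

[7] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 2007.

[8] M. Chen, I. Fernández-Val, M. Weidner. Nonlinear factor models for network and panel data. *J. Econometrics*, 2021.

[9] Y. Chen, X. Li. A note on entrywise consistency for mixed-data matrix completion. *JMLR*, 2024.

[10] A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

[11] L. Dubins, D. Freedman. Invariant probabilities for certain Markov processes. *Ann. Math. Statist.*, 1966.

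[12] R. Bhattacharya, O. Lee. Asymptotics of a class of Markov processes which are not in general irreducible. *Ann. Probab.*, 1988.

[13] F. Flandoli, B. Gess, M. Scheutzow. Synchronization by noise for order-preserving random dynamical systems. *Ann. Probab.*, 2017.

[14] D. Frankel, A. Pauzner. Resolving indeterminacy in dynamic settings: the role of shocks. *Quart. J. Econ.*, 2000.

[15] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B*, 1981.

[16] M. Aizenman, J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 1990.

[17] L. A. Goldberg, M. Jerrum. The complexity of ferromagnetic Ising with local fields. *Combin. Probab. Comput.*, 2007.

[18] H.-O. Georgii, O. Häggström, C. Maes. The random geometry of equilibrium phases. In *Phase Transitions and Critical Phenomena*, vol. 18, 2001.

[19] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.

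[20] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Proof of Theorem 1

We first show that the residuals concentrate at every temperature. We then use them as instruments to separate the parameters, and finally analyze the refits.

### A.1 Concentration of Residuals

**Lemma 1.** *Let $x$ follow an Ising model with external field $h$ and a symmetric, zero-diagonal interaction matrix $J$ with absolute row sums at most $B$. Put $e_i=x_i-\tanh(h_i+(Jx)_i)$ and $f=\sum_ic_ie_i$. For all real $u$:*

*(i) If $c$ is a fixed vector, then $\mathbb E e^{uf}\le\exp(2Bu^2\|c\|_2^2)$.*

*(ii) If $c=Mx$, where $M$ is symmetric with zero diagonal and absolute row sums at most one, then $\mathbb E e^{uf}\le\exp(4Bu^2N)$.*

*Proof.* Given $x_{-i}$, let $p$ be the probability that $x_i=1$, and let $f_i^\pm$ be the two values of $f$. Since $c_i$ does not depend on $x_i$, and $|e^a-e^b|\le|a-b|(e^a+e^b)/2$,
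$$
\big|\mathbb E[c_ie_ie^{uf}\mid x_{-i}]\big|=2p(1-p)|c_i|\,|e^{uf_i^+}-e^{uf_i^-}|\le|u|\,|c_i|\,|f_i^+-f_i^-|\,\mathbb E[e^{uf}\mid x_{-i}].
$$
If $\sum_i|c_i||f_i^+-f_i^-|\le V$ always, then $\Phi(u)=\mathbb E e^{uf}$ satisfies $|\Phi'|\le|u|V\Phi$, so $\Phi(u)\le e^{u^2V/2}$.

In case (i), $|f_i^+-f_i^-|\le2|c_i|+2\sum_j|J_{ij}||c_j|$, so we may take $V=4B\|c\|_2^2$. In case (ii), $|c_i|\le1$ and $|f_i^+-f_i^-|\le2+\sum_j(4|M_{ij}|+2|J_{ij}|)\le8B$, so we may take $V=8BN$. ∎

For matrices or vectors, write $(P,Q)$ for the *average* of the entrywise products, and $|P|=(P,P)^{1/2}$. Let $E=X-\tanh G(\theta^*)$, and let $E_-$ be its lag, with first column zero. Put $r=\bar\gamma^2\varepsilon$, and let $M$ be $\Gamma^2$ with its diagonal removed.

Apply Lemma 1 to each period conditionally on the past, and multiply the resulting bounds. Chernoff and union bounds give the following with probability at least $1-1/(NT)$.

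- **(E1)** $\|E\|_{\rm op}\le C\sqrt{N+T}$. Here the union is over $1/4$-nets of the two unit spheres.
- **(E2)** $|(W,E)|\le Cr$ for $W\in\{Z,\Gamma Z,X_-,\Gamma X_-,\Gamma X,MX\}$, and $|(Z,E_-)|\le Cr$.
- **(E3)** Every row of $E$, projected on the row space of $A^*$, has Euclidean norm at most $C\sqrt{\log NT}$. The same holds for columns and the column space.

We work on this event from now on.

### A.2 The Pseudo-Likelihood Estimator

*Proof of Theorem 1(a).* Let tildes denote estimation errors, $d=d(\hat\theta,\theta^*)$, and $Q=G(\hat\theta)-G(\theta^*)$. Since $\tilde A$ has rank at most $2k$, (E1) gives $|(\tilde A,W)|\le Crd$ for $W\in\{E,\Gamma E,E_-\}$.

On $\Theta$ the entries of $G$ are at most $4B$ in absolute value, so $\partial_g^2\psi\ge\operatorname{sech}^2(4B)$. Optimality of $\hat\theta$ and (E2) give
$$
|Q|^2\le C(Q,E)\le Crd.
$$
Always $X_{it}E_{it}\ge c_1:=1-\tanh(4B)$. Thus the diagonal of $\Gamma^2$ contributes at least $c_1\bar\gamma$ to $(\Gamma X,\Gamma E)$, and $(X_-,E_-)\ge c_1/2$. Pairing $Q$ with $\Gamma E$ and with $E_-$, and using (E2), yields
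$$
c_1\bar\gamma|\tilde\xi|\le2|Q|+Crd,\qquad\tfrac12c_1|\tilde\eta|\le2|Q|+2|\tilde\xi|+Crd.
$$
Assumption 2 gives $\sqrt\varkappa\,(|\tilde A|^2+\tilde\beta^2)^{1/2}\le|Q|+|\tilde\xi|+|\tilde\eta|$. Together these imply $d\le C\bar\gamma^{-1}(\sqrt{rd}+rd)$. As $d\le4B$, we obtain $d\le Cr/\bar\gamma^2=C\varepsilon$. ∎

### A.3 The Refits

**Lemma 2.** *Let the pilot $P$ have entries bounded by $C$ and satisfy $|P-A^*|\le C\varepsilon$, and let $\varrho\ge1$. Suppose row $i$ of $A^*$ is $y^*=A^{*\top}b^*$ with $\|b^*\|_2\le\varrho/\sqrt N$. Write its refit as $y=P^\top b^*+p$, and let $b$ be the minimum-norm solution of $P^\top b=p$. Then*
$$
|p|^2\le C\varrho\varepsilon\big(\varrho|p|+\sqrt N\|b\|_2\big),\qquad|y_t-y_t^*|\le|p_t|+\varrho\Delta_t, \tag{3}
$$
*where $\Delta_t$ is the root mean square of column $t$ of $P-A^*$.*

*Proof.* The second bound is Cauchy–Schwarz. For the first, note that $\sqrt N\|b\|_2\le2\varrho$, so $|p_t|\le C\varrho$. Let $g,e,\hat o$ be row $i$ of $G(\theta^*),E,\hat O$. By part (a) and the hypothesis on $P$, we have $|y+\hat o-g-p|\le C\varrho\varepsilon$.

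The point $P^\top b^*$ is feasible, so first-order optimality gives $(\tanh(y+\hat o)-\tanh g-e,\,p)\le0$. Hence
$$
(\tanh(g+p)-\tanh g,\,p)\le C\varrho\varepsilon|p|+(e,p).
$$
Each summand on the left is at least $\operatorname{sech}^2(4B+1)\min\{p_t^2,|p_t|\}\ge p_t^2/(C\varrho)$.

On the right, split $p=A^{*\top}b+(P-A^*)^\top b$. The second vector has root mean square at most $C\varepsilon\sqrt N\|b\|_2$, and (E3) applies to the first. Thus $(e,p)\le C\varepsilon(|p|+\sqrt N\|b\|_2)$, which proves (3). ∎

*Proof of Theorem 1(b).* Let $\Pi$ be the orthogonal projection on $\mathcal U$, let $\varrho=\varepsilon^{-1/8}$, and set $S=\{i:\Pi_{ii}>\varrho^2/N\}$. Then $|S|\le k\varepsilon^{1/4}N$. For $i\notin S$, apply Lemma 2 with $b^*$ equal to column $i$ of $\Pi$. It gives $|p|^2\le C\varrho^2\varepsilon(|p|+2)$, and so $|p|\le C\varrho\sqrt\varepsilon$.

Let $\hat\Pi$ project on the row space of $\hat A$. This space contains $p$, so $|p_t|\le(T\hat\Pi_{tt})^{1/2}|p|$. All errors in column $t$ outside $S$ are therefore at most
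$$
\epsilon_t=C\varrho(\varepsilon T\hat\Pi_{tt})^{1/2}+\varrho\Delta_t.
$$
Since $\operatorname{tr}\hat\Pi\le k$, the average of $\epsilon_t^2$ is at most $C\varepsilon^{3/4}$. Hence $\epsilon_t>\varepsilon^{1/4}$ for at most $C\varepsilon^{1/4}T$ columns. Clipping increases no error and makes all errors at most $2B$. ∎

*Proof of Theorem 1(c).* Now every row satisfies the hypothesis of Lemma 2 with $\varrho=B/\lambda$, and so does every column after transposition. We may assume $C\varepsilon\le\lambda/2$, since otherwise the claim follows from boundedness.

By Weyl's inequality, a pilot as in Lemma 2 has $\sigma_k(P)\ge\lambda\sqrt{NT}/2$. If its rank is at most $k$, then $\sqrt N\|b\|_2\le2|p|/\lambda$. So (3) gives $|p|\le C\varepsilon$, and then $|p_t|\le C\sqrt N\|b\|_2\le C\varepsilon$. Consequently
$$
|y_t-y_t^*|\le C\varepsilon+\varrho\Delta_t. \tag{4}
$$
By the transpose of (4), every column of the column refit has root mean square error at most $C\varepsilon$. This matrix has rank at most $k$ and entries bounded by $\varrho B$. Using it as the pilot in (4) proves the claim. ∎

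## Appendix B. Proof of Theorem 2

We trap every perturbed model between two monotone chains. A backward recursion controls uniform perturbations and the initial state. A forward recursion controls perturbations of a few units.

### B.1 Preliminaries

Fix $z$. Write $\eta=\eta^*$ and $J=\xi^*\Gamma$, and put
$$
h^{(t)}=\alpha^{*(t)}+\beta^*z^{(t)},\qquad\mu_h(x)\propto\exp\big(\tfrac12x^\top Jx+h^\top x\big).
$$
Vectors are ordered coordinatewise. We use Holley's theorem [18]: if strictly positive laws $\mu,\mu'$ on $\{-1,1\}^N$ satisfy $\mu(x_i=1\mid x_{-i})\le\mu'(x'_i=1\mid x'_{-i})$ for all $i$ and all $x_{-i}\le x'_{-i}$, then they have a coupling with $x\le x'$. In particular, $\mu_h$ is stochastically increasing in $h$. Differentiating its mean in $h$ shows that $\operatorname{Cov}_{\mu_h}(x_i,x_j)\ge0$.

Fix a window length $n\ge1$, and let $W_t=\{r\ge1:t-n<r\le t\}$. For an array $u$, run the chain
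$$
x^{(r)}\sim\mu_{h^{(r)}+u^{(r)}+\eta x^{(r-1)}},\qquad r\in W_t.
$$
Start it from $\pm\mathbf 1$ if $t>n$, and from $x^{(0)}$ otherwise. Let $m_t^\pm(u)$ be its mean at time $t$, given the shocks. These vectors increase with $u$. A scalar argument denotes a constant array.

**Lemma 3 (Comparison).** *Let $\theta'$ be any parameter, and suppose that for all $i$ and all $r\in W_t$,*
$$
u_i^{(r)}\ge|\alpha_i'^{(r)}-\alpha_i^{*(r)}|+|\beta'-\beta^*|+|\xi'-\xi^*|+|\eta'-\eta^*|. \tag{5}
$$
*Then $m^{(t)}(\theta',z)$ and $m^{(t)}(\theta^*,z)$ both lie between $m_t^-(-u)$ and $m_t^+(u)$.*

*Proof.* With current state $x$ and previous state $y$, the local field of unit $i$ under either parameter is at most $h_i^{(r)}+u_i^{(r)}+(Jx)_i+\eta y_i$. This expression increases with $x$ and $y$. Holley's theorem and induction over $W_t$ give the upper bound. The lower bound is symmetric. ∎

### B.2 Averaging over the Shocks

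Let $M(h)$ be the mean of $\mu_h$. Near a phase transition, $M$ can be arbitrarily steep as $N$ grows. After integration along one direction, it is Lipschitz.

**Lemma 4.** *If $h\le h'$ and $w\ge\mathbf 1$, then*
$$
\int_{\mathbb R}\|M(h'+vw)-M(h+vw)\|_1\,dv\le2\|h'-h\|_1.
$$

*Proof.* Covariances are symmetric and nonnegative. At any field $b+vw$, therefore,
$$
\sum_i\Big|\frac{\partial M_i}{\partial h_j}\Big|=\sum_i\operatorname{Cov}(x_i,x_j)\le\sum_iw_i\operatorname{Cov}(x_i,x_j)=\frac{d}{dv}M_j(b+vw).
$$
The integral of the right side over $v$ is at most 2. Multiply by $h_j'-h_j$, sum over $j$, and integrate $b$ along the segment from $h$ to $h'$. ∎

**Lemma 5 (Backward recursion).** *For every scalar $a\ge0$ and every unit $i$,*
$$
\mathbb E\big[m_t^+(a)-m_t^-(-a)\big]_i\le2q^n\,\mathbb 1\{t>n\}+\frac{4Da}{1-q}.
$$

*Proof.* Take any nonrandom array $u$. In the corresponding chain, let $g_r(y)$ be the mean of $x_i^{(t)}$ given $x^{(r)}=y$. This function is increasing and depends only on the shocks $v_{r+1},\dots,v_t$. Its oscillation is $\omega_r=g_r(\mathbf 1)-g_r(-\mathbf 1)$, and $\omega_t=2$.

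For $y\in[-1,1]^N$, let $\Psi_y(v)$ be the mean of $g_r$ under the Ising law with field
$$
\bar\alpha^{(r)}+\beta^*z^{(r)}+u^{(r)}+\eta y+vw.
$$
The function $\Psi_y$ does not depend on $v_r$. It satisfies $\Psi_y'\ge0$ and $\int\Psi_y'\le\omega_r$. Since $\mathbf 1\le w$,
$$
\omega_{r-1}=\Psi_{\mathbf 1}(v_r)-\Psi_{-\mathbf 1}(v_r)\le\Psi_0(v_r+\eta)-\Psi_0(v_r-\eta)=\int\Psi_0'(v)\,\mathbb 1\{|v-v_r|\le\eta\}\,dv.
$$
Given the other shocks, the last expression has expectation at most $q\omega_r$. Hence
$$
\mathbb E\,\omega_r\le2q^{t-r}. \tag{6}
$$

Now raise $u^{(r)}$ by $2a\mathbf 1$. The mean of $x_i^{(t)}$ rises by at most the average of $\Psi_y(v_r+2a)-\Psi_y(v_r)$ over the law of $y=x^{(r-1)}$. That law does not depend on $v_r$. By the density bound and (6), the expected rise is at most $2aD\,\mathbb E\omega_r\le4aDq^{t-r}$.

Pass from $-a$ to $a$ one period at a time and sum these bounds. If $t>n$, changing the initial state costs a further $\mathbb E\omega_{t-n}\le2q^n$. ∎

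**Lemma 6 (Forward recursion).** *Consider two chains on $W_t$ with the same initial state and with fields $b^{(r)}+\zeta_rw$ and $b^{(r)}+u^{(r)}+\zeta_rw$, in addition to the lag term. Let $b$, $u\ge0$ and $w\ge\mathbf 1$ be nonrandom. Suppose each $\zeta_r$ has density at most $D'$ given the others. Then the $\ell_1$ distance $d_t$ between the two mean vectors at time $t$, given $\zeta$, satisfies*
$$
\mathbb E\,d_t\le2D'\sum_{r\in W_t}(2D'\eta)^{t-r}\|u^{(r)}\|_1.
$$

*Proof.* Couple the states at time $r-1$ so that $y\le y'$, using a coupling that depends only on earlier shocks. The mean of $\|y'-y\|_1$ is then $d_{r-1}$. At time $r$, the two total fields differ by $u^{(r)}+\eta(y'-y)\ge0$. Lemma 4 gives
$$
\mathbb E[d_r\mid(\zeta_j)_{j\ne r}]\le2D'\big(\|u^{(r)}\|_1+\eta d_{r-1}\big).
$$
Take expectations and iterate. ∎

### B.3 Completing the Argument

*Part (c).* Apply Lemmas 3 and 5 with $n=T$ and $u=a=4\tau$.

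*Part (b).* Take the nonrandom array $u_i^{(r)}=4\tau+2B\,\mathbb 1\{i\in S\}$. If $\theta$ is $\tau$-close off $S$, then (5) holds on $W_t$ for all but $n\tau T$ values of $t$. Thus
$$
\sup_\theta\mathcal L_z(\theta)\le2n\tau+\frac1{NT}\sum_t\|m_t^+(u)-m_t^-(-u)\|_1.
$$
Use Lemma 6 to replace $\pm u$ by $\pm4\tau$, and then use Lemma 5. The expectation is at most
$$
2n\tau+8DBn\Lambda^n\tau+2q^n+\frac{16D\tau}{1-q}.
$$
For $n=\lceil\log(1/\tau)/\log(\Lambda/q)\rceil$, we have $q^n\le\tau^s$ and $\Lambda^n\tau\le\Lambda\tau^s$. This proves (b).

*Part (a).* The perturbation may now depend on the shocks in every coordinate, so we introduce artificial shocks. Fix the true shocks and a parameter $\theta$ with $d(\theta,\theta^*)\le\tau$. Define $u$ by equality in (5) for this parameter. Its average entry is at most $2\tau$.

Let $a=e^{-n}$, let $\zeta_r$ be independent and uniform on $[0,a]$, and write $\zeta$ for the array with columns $\zeta_r\mathbf 1$. By monotonicity,
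$$
m_t^+(u)\le\mathbb E_\zeta\,m_t^+(u+\zeta)\le m_t^+(a)+\mathbb E_\zeta\big[m_t^+(u+\zeta)-m_t^+(\zeta)\big].
$$
By Lemma 6 with $D'=1/a$, the last vector has $\ell_1$ norm at most $(2+2\eta)^ne^{n^2}\sum_{r\in W_t}\|u^{(r)}\|_1$. The lower chain is treated symmetrically. Lemma 3 now gives
$$
\mathcal L_z(\theta)\le\frac1{NT}\sum_t\|m_t^+(a)-m_t^-(-a)\|_1+4n(2+2\eta)^ne^{n^2}\tau.
$$
The right side does not depend on $\theta$. By Lemma 5, its first term has expectation at most $2q^n+4De^{-n}/(1-q)$. For $n=\lceil\frac12\sqrt{\log(1/\tau)}\rceil$, its second term is at most $C_0\sqrt\tau$. This proves (a). ∎

## Appendix C. Proof of Theorem 4

The network is a chain of tightly bound clusters. Each cluster keeps its sign because persistence outweighs the shock. A treatment pulse flips a cluster only if its predecessor has already flipped. A traveling pulse therefore copies the sign of the first few clusters along the chain.

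### C.1 Construction

Absorb the midpoint of the shock's support into $\bar\alpha^{(t)}$, so that $|v_t|\le\sigma:=R/2$.

Take clusters $C_1,\dots,C_L$ of sizes $n_j=n_0+j$. On each, place an 8-regular graph in which every set $U$ of at most half the vertices has at least $|U|$ outgoing edges. Such graphs exist for all large sizes [19]. Give these edges weight $K$. Match $C_j$ into $C_{j+1}$ by $n_j$ edges of weight $J_0=3\eta$. Let $T=N=\sum_jn_j$.

We treat both parts together by choosing signs $\chi_i$ and a margin $g\in(0,\eta]$.

- For (a), take $\chi\equiv1$ and $g=\eta-\sigma$.
- For (b), fix $\chi_0\in(0,1/2]$ with $4\chi_0\sigma\le\eta$. Let $\chi$ have mean in $[\chi_0,2\chi_0]$ on each cluster, and take $g=\eta/2$.

In both cases, the mean of $\chi_iv_t$ on any cluster is at most $\eta-g$ in absolute value. Let $\xi^*\gamma_{ij}$ be $\chi_i\chi_j$ times the edge weight. Then $\xi^*=8K+2J_0$, and $\bar\gamma\ge1/13$ once $K\ge J_0$.

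Put $\ell=\lceil68\eta/g\rceil$, and call $C_1\cup\dots\cup C_\ell$ the *seed*. Set $\beta^*=\eta$. In model $-$, let $\bar\alpha^{(t)}=\eta\chi$ for all $t$. Model $+$ adds $2\eta\chi_i$ on the seed in period 1. The rank bounds in the theorem hold.

Call unit $i$ *pulsed* when $z_i^{(t)}=\chi_i$. In the variables $y_i=\chi_ix_i$, all interactions are positive, and the external field is
$$
f_i=\chi_iv_t+\eta y_i^{(t-1)}+2\eta\,\mathbb 1\{i\text{ pulsed}\}+2\eta\,\mathbb 1\{\text{model }+,\ t=1,\ i\in\text{seed}\}.
$$
Thus $|f_i|\le F:=5\eta+\sigma$. Start from $y^{(0)}=-\mathbf 1$.

Fix a small tolerance $\delta_0\le g/(64J_0)$. We then choose $n_0$ large, then $K$ large, and finally let $L\to\infty$. All estimates below hold for every path of the shocks.

### C.2 One Period

Consider a window $\{j_0,\dots,L\}$ of at least $\ell$ clusters. A *target* is a sequence of signs $s_j$ on the window. It is either constant, or consists of at least $\ell$ plus signs followed by at least $\ell$ minus signs. Cluster $j$ is *good* if at most $\delta_0n_j$ of its spins differ from $s_j$, and *bad* otherwise. Let $\bar f_j$ be the mean of the field on $C_j$.

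**Lemma 7.** *Suppose $s_j\bar f_j\ge g/2$ throughout the window. When $s\equiv-1$, allow one exceptional cluster $c\in[j_0+\ell-1,L-\ell]$ that satisfies only $\bar f_c\le2\eta$. Then, given any spins in the clusters before $j_0$, all clusters in the window are good with probability at least $1-C_ge^{-gn_{j_0}/4}$, where $C_g$ depends only on $g$.*

*Proof.* We use a Peierls argument. Let $H$ be the exponent of the Ising law. For an interval $I=[a,b]$ of the window, write $n_I=\sum_{j\in I}n_j$, so that $n_I\ge|I|n_b/2$.

*Step 1: Flipping whole clusters.* Start with every cluster in the window exactly on target. We claim that flipping the clusters in $I$ lowers $H$ by at least $gn_I/2$.

The fields contribute at least $gn_I$ to the decrease, less $5\eta n_c$ if $I$ contains the exceptional cluster. Call an end of $I$ *regular* if the clusters on its two sides are in the window and have the same target. A regular left end contributes $2J_0n_{a-1}$, and a regular right end contributes $2J_0n_b$. Any other end contributes at least $-2J_0n_b$. There are three cases.

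- If $|I|\ge\ell$, the decrease is at least $gn_I-17\eta n_b\ge gn_I/2$.
- If $|I|<\ell$ and $I$ contains the exceptional cluster, both ends are regular, and $2J_0n_b\ge5\eta n_c$.
- Otherwise, at most one end is irregular. The decrease is at least $gn_I-2J_0|I|$, which is at least $gn_I/2$ once $n_0\ge4J_0/g$.

This proves the claim. The decreases add over nonadjacent intervals.

*Step 2: Runs of bad clusters.* We bound the probability that $I$ is a maximal run of bad clusters. Condition on all spins outside $I$, with the adjacent clusters in the window good. Take a configuration on $I$ in which every cluster is bad, and let $d_j$ count the minority spins of $C_j$.

First round each cluster to its majority, breaking ties in a fixed way. By edge expansion, this raises $H$ by at least $2K'\sum_jd_j$, where $K'=K-2J_0-F$.

Next correct every cluster whose majority is wrong. If the adjacent clusters in the window were exactly on target, Step 1 would give a gain of $gn_j/2$ for each corrected cluster. Their wrong spins reduce the total by at most $4J_0\delta_0(n_{a-1}+n_{b+1})\le gn_I/8$.

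A bad cluster with the right majority has $d_j>\delta_0n_j$, so $K'd_j\ge gn_j/2$ for large $K$. The total gain is therefore at least $3gn_I/8+K'\sum_jd_j$. Summing over configurations bounds the conditional probability by
$$
e^{-3gn_I/8}\prod_{j\in I}2(1+e^{-K'})^{n_j}\le e^{-gn_I/4}
$$
for large $n_0$ and $K$. Summing over $j_0\le a\le b$ proves the lemma. ∎

### C.3 The Causal Effects Differ

Suppose a cluster was good for the sign $s_j$ in the previous period and now receives no extra field. Then
$$
s_j\bar f_j\ge\eta(1-2\delta_0)-(\eta-g)\ge g/2.
$$
If it was good for $-1$ and now receives the extra field $2\eta$, then $g\le\bar f_j\le2\eta$.

Let $c_t=\min\{\ell+t-1,L-\ell\}$ and $j_t=\min\{t,\lceil\sqrt L\rceil\}$. The intervention $z_1$ pulses cluster $c_t$ at each time $t=2,\dots,L-2\ell+1$, and pulses nothing else. The intervention $z_0$ pulses nothing. The field bounds above allow us to apply Lemma 7 inductively in $t$, as follows.

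| Case | Window starts at | Target at time $t$ |
|---|---|---|
| $z_1$, model $+$ | $j_t$ | $+1$ through cluster $c_t$, then $-1$ |
| $z_1$, model $-$ | $j_t$ | $-1$, with the pulsed cluster exceptional |
| $z_0$, either model | $\ell+j_t$ | $-1$ |

In each case, the total failure probability is at most
$$
C_ge^{-gn_0/4}\Big(\sum_{t\ge1}e^{-gt/4}+Te^{-g\sqrt L/4}\Big).
$$
Since $T\asymp L^2$, this is at most $\delta_0$ for large $n_0$ and $L$.

The first $L$ periods, the first $\ell+\lceil\sqrt L\rceil$ clusters and the last $\ell$ clusters contain a fraction $o(1)$ of all outcomes. Let $\bar\chi$ be the mean of $\chi$. The expected average outcome is within $4\delta_0+o(1)$ of $\bar\chi$ in the first case, and of $-\bar\chi$ in the others. Hence
$$
|\mathrm{GTE}_+-2\bar\chi|\le8\delta_0+o(1),\qquad|\mathrm{GTE}_-|\le8\delta_0+o(1). \tag{7}
$$

### C.4 The Observations Nearly Agree

Let the observed design pulse every unit in period 1. Choose its other columns so that $\|Z\|_{\rm op}=O(\sqrt N)$, as holds for a typical sign matrix. For large $N$, every matrix $P$ of rank at most $2k$ satisfies
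$$
|\operatorname{tr}(P^\top Z)|\le\sqrt{2k}\,\|Z\|_{\rm op}\|P\|_F\le\tfrac12\|Z\|_F\|P\|_F.
$$
So Assumption 2 holds with $\varkappa=1/2$.

In both models, Lemma 7 with $j_0=1$ and $s\equiv1$ shows that the seed clusters are good in period 1 with probability at least $1-\delta_0$. Condition on this and on the other spins. By the rounding bound, the seed is entirely $+1$ with probability at least $(1+e^{-2K'})^{-(n_1+\dots+n_\ell)}$. This exceeds $1-\delta_0$ for large $K$.

Given that the seed is entirely $+1$ in period 1, its extra field adds only a constant to $H$. Later transitions are identical in the two models. Their laws conditioned on this event therefore coincide, and the two observational laws are within $2\delta_0$ in total variation.

By (7), the two expected errors of any estimator sum to at least $(1-2\delta_0)(2\bar\chi-16\delta_0-o(1))$. This holds for each shock path, and hence on average. We have $\bar\chi=1$ in (a) and $\bar\chi\ge\chi_0$ in (b). Taking $\delta_0$ small completes the proof. ∎

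## Appendix D. Proof of Proposition 1

Let $T=N=2n$ with $n$ even. Join $n$ units in a clique with weights $1/n$, and pair the others by edges of weight one. Then $\bar\gamma\ge1/2$. Let $x^{(0)}$ have mean zero on the clique. Set every latent entry to $-\beta^*$, and in model $\pm$ add $\pm h$ on the clique in period 1. Here $h=b/\sqrt n$, and $b,\beta^*$ are large constants. The paired units have the same law in both models. Let $M_t$ be the average outcome in the clique.

*Step 1: Amplification.* Let $\phi(M',h)$ be the solution $M$ of
$$
M=\tfrac{1+M'}2\tanh(\xi M+h+\eta)+\tfrac{1-M'}2\tanh(\xi M+h-\eta).
$$
The right side is $\xi$-Lipschitz in $M$, so $\phi$ is well defined. It is smooth and increasing in both arguments. Moreover $\phi(0,0)=0$, $\partial_h\phi(0,0)>0$, and
$$
\partial_{M'}\phi(0,0)=\frac{\tanh\eta}{1-\xi\operatorname{sech}^2\eta}>1,
$$
because $\xi(1+\tanh\eta)>1$. Thus there are $a,m_0\in(0,1)$ with $\phi(M,0)\ge(1+2a)\min\{M,m_0\}$ for $M\ge0$.

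Consider model $+$ under $z=\mathbf 1$. Then $M_t=\phi(M_{t-1},h\mathbb 1\{t=1\})+\zeta_t$, where $|\zeta_t|\le(|\bar e_t|+1/n)/(1-\xi)$ and $\bar e_t$ is the average residual on the clique. By Lemma 1(i), there is $C_1$, independent of $b$, such that for large $n$, with probability at least $1-m_0/4$,
$$
|\zeta_t|\le\min\big\{am_0,\ C_1(1+a)^t/\sqrt n\big\}\quad\text{for all }t\le T.
$$
On this event, for large $b$, induction gives
$$
M_t\ge\min\big\{m_0,\ C_1(1+a)^{t+1}/(a\sqrt n)\big\}.
$$
So $\mathbb E_+M_t\ge m_0/2$ after $O(\log n)$ periods. By symmetry, $\mathbb E_-M_t\le-m_0/2$.

Under $z=-\mathbf 1$, for large $\beta^*$, both means lie in $[-1,-1+m_0/2]$. The two causal effects therefore differ by at least $m_0/4-o(1)$.

*Step 2: Indistinguishability.* Use the design of Section C.4 with first column $\mathbf 1$. Only the first transitions differ, so the symmetrized Kullback–Leibler divergence between the observational laws is
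$$
2hn\,(\mathbb E_+M_1-\mathbb E_-M_1)=O(b^2).
$$
The inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ [20, Lemma 2.6] bounds their overlap below by a constant. The two expected errors of any estimator sum to at least this overlap times $m_0/4-o(1)$. ∎
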